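# How Many Target Samples Is a Causal Graph Worth? Dimension-Free Minimax Rates for Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

When a few causal mechanisms change between a source and a target domain, a learner who knows the causal graph and the location of the changes can deploy the best invariant predictor immediately. We determine how many labeled target samples are needed to make up for missing parts of this knowledge. The setting is regression with bounded labels and $d$ features, with arbitrary mechanisms, state spaces and in-degrees.

Suppose that $k\le\min\{d,\sqrt n\}$ mechanisms change at unknown locations, and that the causal DAG is one of $N$ known candidates. Given the source distribution and $n$ target samples, the minimax regret against the best invariant predictor is of order
$$\min\Big\{1,\ \frac dn,\ \frac{k\log\big(e\min\{d,n\}/k\big)+\log N}{n}\Big\}.$$
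So with the graph, the target sample complexity is bounded independently of the number of features. Without the graph it is linear in that number, even for one shift at a known location. The dimension-free rate fails under latent confounding, already for confounded components of three variables. The upper bound adapts to $k$, allows estimated source models, and avoids negative transfer.

## 1 Introduction

A central hope of causal machine learning is that causal models adapt quickly, because only a few mechanisms differ between domains [1, 2]. Consider predicting a disease from thousands of measurements, a handful of which behave differently at a new hospital. If we knew the causal graph and the affected measurements, we could discard the right features and use the *stable blanket* predictor [3], trained on source data alone. Usually we do not know which measurements are affected, and must find out from a small target sample.

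Kostin, Jalaldoust, Bareinboim, Kpotufe and Yang [4] asked when partial causal knowledge gives a faster rate than every learner that lacks it. They represent the knowledge by a collection $\mathcal I$ of possibly invariant feature sets, and aggregate the corresponding linear predictors. Their guarantee requires on the order of $d\log d$ target samples before it applies, and it involves the logarithm of the number of retained candidates. Their lower bounds concern two candidates, and do not compare learners with and without the graph.

If $k$ mechanisms change at unknown locations, then $|\mathcal I|$ can be $\binom dk$. Aggregation over $\mathcal I$ then costs $k\log(d/k)/n$, which is optimal for a general dictionary of that size [5]. We show that invariant predictors have enough structure to beat this rate, and we find the minimax rate.

- **With the graph, adaptation is dimension-free.** For every DAG and all mechanisms, regret $O(k\log n/n)$ is achievable (Theorem 3.2). No margin, faithfulness or parametric assumption is needed. The rate is optimal for $d\ge n\ge k^2$.

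- **Without the graph, the dimension is paid in full.** A learner that knows the entire source distribution and the single shifted variable can still need $\Omega(d/\varepsilon)$ samples for regret $\varepsilon$. With $N$ candidate graphs the price is $\min\{d,\log N\}/\varepsilon$ (Theorems 3.5 and 4.1).

- **The absence of confounding is essential.** With a known diagram whose confounded components have at most three variables, $\Omega(k\log(d/k)/\varepsilon)$ samples can be necessary (Theorem 3.6).

The upper bound starts from a martingale observation. Reveal a target example one variable at a time, in causal order, and track the loss that the source model forecasts for a predictor. This forecast is bounded, and it has no drift at unshifted variables. It therefore moves appreciably at only a few variables, however many there are. A shift that damages the predictor must sometimes be among them.

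The main difficulty is that the best invariant predictor may *keep* some shifted variables and profit from their shifts. To compete with it we must analyze a hybrid of source and target from which we have no samples. We do so by building certificates of a shift that depend only on variables on which the hybrid and the target agree.

### 1.1 Related work

**Causality-based domain generalization.** Invariant prediction [6, 7], graph surgery [8] and stable blankets [3] construct predictors without target data. Kühne, Schur and Peters [9] prove that the stable blanket is optimal, in every environment, among predictors that ignore the shifted children of the label and their descendants. This predictor is our benchmark.

**Domain adaptation.** The closest work is [4], from which we take the question and the plan of aggregating source-trained predictors. Their benchmark is the best member of a given collection, invariant or not. It agrees with ours when the collection contains the stable blanket and that predictor is optimal on the target.

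Ha and Chen [10] obtain label complexity governed by the intervention dimension in linear anticausal models, with access to unlabeled target data. We use no unlabeled data. Jalaldoust and Bareinboim [11] adapt discrete circuits of size $T$ without structural knowledge, at an extra cost of $O(\sqrt{T^3\log T/n})$. Le Priol et al. [12] compare causal and anticausal parametrizations under gradient descent. Our lower bounds apply to all learners.

**Aggregation and attribution.** We use Q-aggregation [13] as a black box. Attributing a change in performance to mechanisms is studied in [14]. The use of martingale jumps to find influential steps goes back to Cleve and Impagliazzo [15]. Alon et al. [16] identify a single deviating player once an unlikely event occurs, with an error that grows with the number of players. Lemma A.1(b) is a relative of their result: it returns a list, allows several deviators, and is dimension-free. Describing a predictor by a few examples and side information is the idea of sample compression [17].

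## 2 Setting

### 2.1 Supervised domain adaptation setting

Let $V=(X_1,\dots,X_d,Y)$ be indexed by $\mathcal V=[d]\cup\{Y\}$. The features take values in standard Borel spaces, and $Y\in[0,1]$. Predictors take values in $[0,1]$, and $R_Q(h)=\mathbb E_Q(Y-h(X))^2$. For $W\subseteq\mathcal V$, let $X_W$ denote the features in $W$, and let $R_Q^*(W)$ be the smallest risk of a function of $X_W$.

The learner receives i.i.d. samples of $V$ from the target $Q$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $\wedge,\vee$ denote minimum and maximum.

We use the following result [13, Theorem A]. Given finitely many predictors $h_j$, positive weights $\pi_j$ of total at most one, and $n$ samples, Q-aggregation returns $\hat h$ such that for every $\alpha\in(0,1)$, with probability at least $1-\alpha$,
$$R_Q(\hat h)\le\min_j\Big\{R_Q(h_j)+c\,\frac{\log(1/\pi_j)+\log(1/\alpha)}{n}\Big\}.\tag{1}$$
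Here $c$ is a universal constant.

### 2.2 Causality primer

A *source model* $(G,p)$ consists of a DAG $G$ on $\mathcal V$ and Markov kernels $p_i(\cdot\mid v_{\mathrm{pa}(i)})$, called mechanisms. Their product is the source distribution $P$. We fix a topological order of $G$. The ancestors $\mathrm{An}(\cdot)$ and descendants $\mathrm{De}(\cdot)$ of a set include the set itself, and $\mathrm{Ch}(Y)$ denotes the children of $Y$.

For $S\subseteq[d]$, let $\mathcal Q(S)$ be the set of distributions obtained by replacing each $p_i$, $i\in S$, by an arbitrary kernel of the form
$$q_i(dv_i\mid v_{\mathrm{pa}(i)})=r_i(v_i,v_{\mathrm{pa}(i)})\,p_i(dv_i\mid v_{\mathrm{pa}(i)}).$$
The ratios $r_i$ may be unbounded. Their existence ensures that the target stays where source predictors are defined.

A set $A$ is *ancestral* if $\mathrm{An}(A)=A$. For such $A$, let $E_Af$ be the function of $v_A$ obtained by integrating $f$ against the source mechanisms outside $A$. It is a version of $\mathbb E_P[f\mid V_A]$, and $E_AE_{A'}=E_A$ for ancestral $A\subseteq A'$.

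For $Q\in\mathcal Q(S)$, the *hybrid* $Q^A\in\mathcal Q(S\cap A)$ uses the target mechanisms on $A$ and the source mechanisms elsewhere. It has the same marginal on $A$ as $Q$.

### 2.3 The best invariant predictor

For ancestral $W\ni Y$, write $h_W=\mathbb E_P[Y\mid X_W]$. If $Q\in\mathcal Q(S)$, the density of $Q$ with respect to $P$ on $V_W$ is $\prod_{i\in S\cap W}r_i$. This density does not involve $y$ unless $S\cap W$ contains a child of $Y$. Hence
$$S\cap W\cap\mathrm{Ch}(Y)=\emptyset\quad\Longrightarrow\quad R_Q(h_W)=R_Q^*(W).\tag{2}$$
The largest such $W$ is
$$K=K(G,S)=\mathcal V\setminus\mathrm{De}\big(S\cap\mathrm{Ch}(Y)\big),$$
and $h_K$ is the stable blanket predictor [3, 9].

Add a shift node $s$ that points to $S$. A feature set that meets $\mathcal V\setminus K$ opens a path $s\to j\leftarrow Y$. So every set that d-separates $Y$ from $s$ lies in $K$, and by (2) its predictor is no better than $h_K$. We call $R_Q(\hat h)-R_Q(h_K)$ the *regret* of $\hat h$.

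Finally, let $C_0$ consist of $Y$ and its non-descendants. This set is ancestral and is contained in $K$.

## 3 Main results

### 3.1 Adaptive procedure

The procedure builds its collection of feature sets from target data. Its basic tool extracts a short list of suspects from a single example.

**Proposition 3.1 (Short lists).** Fix a source model, an integer $n\ge32$, ancestral sets $C\subseteq W$, and a function $f$ of $v_W$ with values in $[0,1]$. To each point $v$ one can assign a family $\mathcal L(v)$ of nonempty subsets of $W\setminus C$ with the following properties.

1. For every $m$, the family has at most $n^{21m}$ members of size $m$.
2. For every $S$ with $|S\setminus C|<n$, every $Q\in\mathcal Q(S)$, and every ancestral $K$ with $C\subseteq K\subseteq W$,
$$\mathbb E_Qf-\mathbb E_{Q^K}f\ \le\ 2\,Q\big(\text{some member of }\mathcal L(V)\text{ is contained in }S\big)+\frac7n.$$

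The family does not depend on $S$, $Q$ or $K$. It is constructed explicitly in Appendix A.2.

A *state* is a pair of ancestral sets $(C,W)$ with $C_0\subseteq C\subseteq W$. Variables in $C$ have been accepted, and variables outside $W$ have been discarded. Let $\mathcal L_{C,W}$ be the family of Proposition 3.1 for $f=(y-h_W(x))^2$.

**Algorithm 1.** The input consists of $N$ source models and two target folds $\mathcal D_1,\mathcal D_2$ of size $n$. Let $h_0$ be any predictor fitted without $\mathcal D_2$, such as a target-only estimator.

*Step 1. Grow a collection.* For each model, start at the state $(C_0,\mathcal V)$. A *move* from $(C,W)$ chooses a point $v\in\mathcal D_1$, a set $\sigma\in\mathcal L_{C,W}(v)$, and a partition $\sigma=\sigma_+\sqcup\sigma_-$. It leads to
$$\big(C\cup\mathrm{An}(\sigma_+),\ W\setminus\mathrm{De}(\sigma_-)\big),$$
and is allowed if this pair is a state. The length of the move is $|\sigma|$.

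For every sequence of moves, including the empty one, add the predictor $h_W$ of its final state to the collection. Give it weight $n^{-23\ell}/(2N)$, where $\ell$ is the total length. Each move shrinks $W\setminus C$, so the collection is finite.

*Step 2. Aggregate.* Add $h_0$ with weight $1/4$, and run Q-aggregation on $\mathcal D_2$.

The algorithm needs neither the number of shifts nor a confidence level.

### 3.2 Supervised adaptation guarantees

#### 3.2.1 Upper bound

**Theorem 3.2.** Let $n\ge32$ and let $Q$ be any target distribution. Fix any one of the $N$ models, any $S\subseteq[d]$, and any $\tilde Q\in\mathcal Q(S)$ for that model. Put $K=K(G,S)$ and $k=|S\setminus C_0|$. With probability at least $1-\alpha$, the output of Algorithm 1 satisfies both
$$R_Q(\hat h)\le R_Q^*(K)+4\,\mathrm{TV}(Q,\tilde Q)+c\,\frac{k\log n+\log(2N/\alpha)}{n}$$
and $R_Q(\hat h)\le R_Q(h_0)+c\log(2/\alpha)/n$. Here $c$ is a universal constant.

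If $Q\in\mathcal Q(S)$, take $\tilde Q=Q$ to obtain a regret bound in which $d$ does not appear. Only shifted descendants of $Y$ are counted, so all non-descendants may shift at no cost. The second inequality excludes negative transfer. The proof is in Appendix A.3.

#### 3.2.2 Finite source data

**Corollary 3.3.** Let $Q\in\mathcal Q(S)$ for the true model $(G,p)$. Suppose one of the input models is $(G,\hat p)$, estimated from source data, with $p_i\ll\hat p_i$ for all parent values. With probability at least $1-\alpha$,
$$R_Q(\hat h)-R_Q(h_K)\lesssim\frac{k\log n+\log(2N/\alpha)}{n}+\Big(\sum_{i\in\mathcal V\setminus S}\mathbb E_Q\,\mathrm{KL}\big(p_i(\cdot\mid V_{\mathrm{pa}(i)})\,\big\|\,\hat p_i(\cdot\mid V_{\mathrm{pa}(i)})\big)\Big)^{1/2}.$$

*Proof.* Let $\tilde Q$ use $q_i$ on $S$ and $\hat p_i$ elsewhere. By the chain rule, the sum equals $\mathrm{KL}(Q\|\tilde Q)$. Apply Pinsker's inequality, Theorem 3.2 and (2). ∎

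The dimension enters only through the second term, which is an estimation error of the source model.

#### 3.2.3 A polynomial-time variant

Algorithm 1 is not efficient. A greedy variant is, and it remains dimension-free. It competes with $h_{K^\circ}$, where $K^\circ=\mathcal V\setminus\mathrm{De}(S\setminus C_0)$. We have $K^\circ=K$ whenever all shifted descendants of $Y$ are children of $Y$.

**Algorithm 2.** Given $k\ge1$, $\alpha$ and $n$ target samples, set $\lambda=2\sqrt{(3k+\log(1/\alpha))/n}$ and $W=\mathcal V$. Repeat the following steps.

1. Compute $h_W$ and put $f=(y-h_W(x))^2$.
2. For $i\in W\setminus C_0$, let $A_i$ consist of $C_0$ and the nodes of $W$ that precede $i$. Put $D_i=E_{A_i\cup\{i\}}f-E_{A_i}f$. Compute the target sample mean of $D_i$ to within $\lambda$.
3. If the computed value exceeds $2\lambda$ for some $i$, remove $\mathrm{De}(i)$ from $W$ for one such $i$. Otherwise return $h_W$.

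**Theorem 3.4.** Let $Q\in\mathcal Q(S)$ with $|S\setminus C_0|\le k$. With probability at least $1-\alpha$, Algorithm 2 stops after at most $k+1$ source regressions, and
$$R_Q(\hat h)\le R_Q(h_{K^\circ})+8k\sqrt{\frac{3k+\log(1/\alpha)}{n}}.$$

The proof is in Appendix A.4. By Hoeffding's inequality, Step 2 can be carried out with polynomially many forward simulations of the source model, at an additional failure probability $\alpha$. So the algorithm runs in polynomial time, given a simulator and a source regression oracle.

### 3.3 Lower bounds

Define the minimax regret
$$\mathfrak M(n,d,k,N)=\sup\ \inf_{\hat h}\ \sup_{(G,p),\ |S|\le k,\ Q\in\mathcal Q(S)}\ \mathbb E\,R_Q(\hat h)-R_Q(h_{K(G,S)}).$$
The outer supremum is over lists of at most $N$ source models with a common joint law $P$. The learner knows the list and receives $n$ target samples. In the inner supremum, $(G,p)$ ranges over the list.

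**Theorem 3.5.** Let $d\ge4$ and $1\le k\le d\wedge n$.

(a) With a known graph, $\mathfrak M(n,d,k,1)\gtrsim\dfrac kn\log\dfrac{e(d\wedge n)}k$.

(b) With $N$ candidate graphs, $\mathfrak M(n,d,1,N)\gtrsim\min\Big\{1,\dfrac dn,\dfrac{\log N}n\Big\}$. This holds even if the learner is told the shifted variable and its new mechanism, and $P$ is faithful to every candidate graph.

The next result allows latent confounders. A confounded component is a connected component of the bidirected part of the causal diagram.

**Theorem 3.6.** There is a universal constant $c_0$ with the following property. For all $n,k\ge1$ and $d\ge c_0k$, there is a discrete source SCM with a binary label, $d$ features, and confounded components of size at most three, such that every learner satisfies
$$\mathbb E\,R_Q(\hat h)-R_Q\big(\mathbb E_P[Y\mid X_I]\big)\gtrsim\min\Big\{1,\frac{k\log(d/k)}n\Big\}$$
for some target $Q\ll P$ obtained by changing $k$ structural equations of features, and some set $I$ that d-separates $Y$ from the shift node. The learner may know the entire source SCM.

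The proofs are in Appendices A.5 and A.6.

## 4 Benefits of causal knowledge for supervised adaptation

**Theorem 4.1 (Minimax rate).** For $d\ge4$, $N\ge1$ and $1\le k\le d\wedge\sqrt n$,
$$\mathfrak M(n,d,k,N)\asymp\min\Big\{1,\ \frac dn,\ \frac{k\log\big(e(d\wedge n)/k\big)+\log N}{n}\Big\}.$$

*Proof.* The lower bound follows by averaging the two parts of Theorem 3.5.

For the upper bound, regret is at most one, so we may assume $n\ge64$. We integrate each tail bound below over $\alpha$. Applying (1) to the predictors of all $2^d$ feature sets gives $O(d/n)$. Applying (1) to the at most $N(ed/k)^k$ sets $K(G,S)$ gives the third term when $d\le n$. When $d>n$, use Theorem 3.2 with folds of size $\lfloor n/2\rfloor$, together with $\log n\le2\log(n/k)$. ∎

For one shifted mechanism, a small regret $\varepsilon$, and $d$ large relative to $1/\varepsilon$, the worst-case target sample complexities are as follows.

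| Knowledge in addition to $P$ | Target samples |
|---|---|
| DAG and shifted variable | $0$ |
| DAG only | $\Theta(\varepsilon^{-1}\log(1/\varepsilon))$ |
| Diagram with latent confounders | $\Omega(\varepsilon^{-1}\log d)$ |
| Shifted variable only | $\Theta(\varepsilon^{-1}d)$ |

Uncertainty about the graph and uncertainty about the shift can produce candidate collections of the same size, yet their costs differ. Not knowing which of $d$ graphs is correct can cost $\varepsilon^{-1}\log d$ samples. Not knowing which of $d$ mechanisms has shifted costs $O(\varepsilon^{-1}\log(1/\varepsilon))$. So the size of the collection does not determine the value of causal knowledge.

## 5 Outlook

Three questions remain. For $\sqrt n<k\le n$, our upper and lower bounds can differ by a logarithmic factor. We do not know whether the minimax rate is attainable in polynomial time, and we have not optimized the constants in Algorithm 1. Finally, the lower bounds are worst-case over graphs. It would be useful to know which confounded diagrams, and which Markov equivalence classes, still allow dimension-free adaptation.

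## Appendix A. Deferred proofs

### A.1 A martingale lemma

Fix $n\ge32$, and put $\gamma=n^{-2}$ and $L=n^7$. Let $A$ be ancestral, let $\varphi$ take values in $[0,1]$, and let $n^{-10n}\le\tau\le1$. List the nodes outside $A$ in topological order as $i_1,\dots,i_r$. Define
$$M_t=E_{A\cup\{i_1,\dots,i_t\}}(\varphi\vee\tau)\in[\tau,1],\qquad x_t=M_t/M_{t-1}.$$
Node $i_t$ *jumps* at $v$ if $|x_t(v)-1|>\gamma$. Let $\Lambda_A(\varphi,\tau)(v)$ be the list of the first $L$ nodes that jump, or of all of them if there are fewer.

**Lemma A.1.** Let $Q\in\mathcal Q(S)$ with $|S\setminus A|\le n$, and write $\Lambda=\Lambda_A(\varphi,\tau)(V)$.

(a) We have $\big|\mathbb E_Q(\varphi\vee\tau)-\mathbb E_QE_A(\varphi\vee\tau)\big|\le Q(\Lambda\cap S\ne\emptyset)+\tau+1/n$.

(b) If $\varphi=1_B$, then $Q\big(V\in B,\ E_A1_B\le\tau,\ \Lambda\cap S=\emptyset\big)\le5\tau$.

*Proof.* Use the filtration generated by $V_A,V_{i_1},\dots,V_{i_t}$, and call step $t$ *shifted* if $i_t\in S$. At an unshifted step, $V_{i_t}$ is drawn from its source mechanism. Hence $x_t$ has conditional mean one under $Q$.

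Let $\theta$ be the first shifted step that jumps, with $\theta=\infty$ if there is none. The product of the $x_t$ over any set of shifted steps before $\theta$ is at most $(1+\gamma)^n\le2$.

*Truncating the list loses little.* We claim that
$$Q(\theta<\infty,\ \Lambda\cap S=\emptyset)\le\tau.\tag{3}$$
The process $Z_t=\prod_{s\le t,\ s\text{ unshifted}}(1+x_s)/2$ is a nonnegative martingale with $Z_0=1$. We have
$$\Big(\frac{1+x}2\Big)^2=x\Big(1+\frac{(x-1)^2}{4x}\Big),$$
and the last factor is at least $1+\gamma^2/5\ge e^{\gamma^2/6}$ when $|x-1|>\gamma$.

On the event in (3), there is a time $t<\theta$ by which $L$ unshifted steps have jumped. The product of the unshifted $x_s$ up to that time is at least $M_t/(2M_0)\ge\tau/2$. Therefore
$$Z_t^2\ge\frac\tau2\,e^{n^3/6}\ge\tau^{-2},$$
because $n^3/6\ge\log2+30n\log n$ for $n\ge32$. The maximal inequality for nonnegative martingales gives (3).

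*Part (a).* With all sums restricted to $1\le t\le r$,
$$M_r-M_0-\sum_{\substack{t\le\theta\\ \text{unshifted}}}(M_t-M_{t-1})=\sum_{\substack{t<\theta\\ \text{shifted}}}(M_t-M_{t-1})+1\{\theta<\infty\}(M_r-M_{\theta-1}).$$
The sum on the left has mean zero, since the event $\{t\le\theta\}$ is determined before step $t$. The right side is at most $n\gamma+1\{\theta<\infty\}$ in absolute value. Take expectations and use (3).

*Part (b).* Suppose that $V\in B$, $E_A1_B\le\tau$ and $\theta=\infty$. Then $M_r=1$ and $M_0\le2\tau$, so the product of all unshifted $x_t$ is at least $1/(4\tau)$. This product has mean one, so the event has probability at most $4\tau$. Add (3). ∎

### A.2 Proof of Proposition 3.1

Since $W$ is ancestral, we may delete all nodes outside $W$. Put
$$\Lambda_0=\Lambda_C(f,1/n),\qquad \tau_m=n^{-10m},\qquad A(\sigma)=C\cup\mathrm{An}(\sigma).$$

**Step 1: Construction.** For each *address* $w\in[L]^m$ with $1\le m\le n$, we define a partial function $\sigma_w(v)$. Its values are $m$-element subsets of $W\setminus C$. Write $B_{w,\sigma}=\{v:\sigma_w(v)=\sigma\}$.

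- For $m=1$, let $\sigma_w(v)$ consist of the $w$-th entry of $\Lambda_0(v)$.
- If $w\in[L]^m$ with $m<n$ and $\sigma_w(v)=\sigma$, obtain $\sigma_{(w,j)}(v)$ by adding to $\sigma$ the $j$-th entry of $\Lambda_{A(\sigma)}(1_{B_{w,\sigma}},\tau_m)(v)$.

The function is undefined if the required entry or the preceding set does not exist.

Call an $m$-element set $\sigma\subseteq W\setminus C$, with $1\le m\le n$, *certified at $v$* if
$$E_{A(\sigma)}1_{B_{w,\sigma}}(v)>\tau_m\quad\text{for some }w\in[L]^m.$$
This property depends only on $v_{A(\sigma)}$. Let $O$ be the set of points at which, for some $m$, more than $n^{20m}$ sets of size $m$ are certified.

The family $\mathcal L(v)$ consists of:

- the singletons from $\Lambda_0(v)$;
- the singletons from $\Lambda_C(1_O,n^{-2})(v)$;
- all sets certified at $v$, provided that $v\notin O$.

It has at most $n^{20m}+2n^7\le n^{21m}$ members of size $m$, which proves the first claim. Let $H$ be the event that some member of $\mathcal L(V)$ is contained in $S$.

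**Step 2: Reduction to the hybrid.** The laws $Q$ and $Q^K$ agree on $V_C$, so $E_C(f\vee n^{-1})$ has the same mean under both. Apply Lemma A.1(a) to each law, and use $0\le(f\vee n^{-1})-f\le n^{-1}$. This gives
$$\mathbb E_Qf-\mathbb E_{Q^K}f\le Q(\Lambda_0\cap S\ne\emptyset)+Q^K(\Lambda_0\cap S\cap K\ne\emptyset)+\frac5n.\tag{4}$$
The first probability is at most $Q(H)$. It remains to bound the second.

**Step 3: Under the hybrid, a set of shifted nodes is certified.** Let $F$ be the event that some subset of $S\cap K$ is certified at $V$. Suppose that $\Lambda_0(V)$ meets $S\cap K$ and that $F$ fails.

Choose a longest address $w$ with $\sigma:=\sigma_w(V)\subseteq S\cap K$. Its length $m$ is less than $n$, because $|S\setminus C|<n$. Then
$$V\in B_{w,\sigma},\qquad E_{A(\sigma)}1_{B_{w,\sigma}}(V)\le\tau_m,\qquad \Lambda_{A(\sigma)}(1_{B_{w,\sigma}},\tau_m)(V)\cap S\cap K=\emptyset.$$
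The second statement holds because $F$ fails, and the third because $w$ is longest.

For fixed $(w,\sigma)$, Lemma A.1(b) applied to $Q^K\in\mathcal Q(S\cap K)$ bounds the probability of these three statements by $5\tau_m$. There are $n^{7m}$ addresses of length $m$, and at most $n^m$ subsets of $S\setminus C$ of size $m$. Hence
$$Q^K(\Lambda_0\cap S\cap K\ne\emptyset)\le Q^K(F)+5\sum_{m\ge1}n^{-2m}\le Q^K(F)+\frac1n.\tag{5}$$

**Step 4: Certificates transfer to the target.** If $\sigma\subseteq K$, then $A(\sigma)\subseteq K$. So $F$ depends only on $V_K$, and
$$Q^K(F)=Q(F).\tag{6}$$

**Step 5: An excess of certificates also exposes a shift.** For fixed $w$, the events $B_{w,\sigma}$ are disjoint. Therefore, at every point,
$$E_C\big[\#\{\text{certified sets of size }m\}\big]\le\frac1{\tau_m}\sum_{w\in[L]^m}\sum_\sigma E_CE_{A(\sigma)}1_{B_{w,\sigma}}=\frac1{\tau_m}\sum_{w\in[L]^m}E_C\sum_\sigma1_{B_{w,\sigma}}\le n^{17m}.$$
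Markov's inequality gives $E_C1_O\le\sum_{m\ge1}n^{-3m}\le n^{-2}$ everywhere. Lemma A.1(b), now applied to $Q$, yields $Q(O\setminus H)\le5n^{-2}\le1/n$. Since $F\setminus O\subseteq H$, we obtain $Q(F)\le Q(H)+1/n$.

Combining this with (4), (5) and (6) proves the second claim. ∎

### A.3 Proof of Theorem 3.2

**The weights total at most one.** From any state there are at most $n\cdot n^{21m}2^m\le n^{23m}4^{-m}$ moves of length $m$. An integer $\ell\ge1$ has $2^{\ell-1}$ compositions, so each model has at most $n^{23\ell}2^{-\ell-1}$ move sequences of total length $\ell$. The weights from Step 1 therefore total at most $\frac12\big(1+\sum_{\ell\ge1}2^{-\ell-1}\big)=\frac34$.

Conditionally on $\mathcal D_1$, inequality (1) thus applies at confidence level $\alpha/2$. It gives the comparison with $h_0$. For the main inequality we may assume $k<n$, since the bound is trivial otherwise.

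**The collection contains a good predictor.** For $T\subseteq S\setminus C_0$, put
$$C_T=C_0\cup\mathrm{An}(T\cap K),\qquad W_T=\mathcal V\setminus\mathrm{De}(T\setminus K).$$
Since $K$ is ancestral, $C_T\subseteq K\subseteq W_T$. Let $H_T$ be the set of points $v$ for which some member of $\mathcal L_{C_T,W_T}(v)$ is contained in $S$. Put $\delta=(k+\log(2/\alpha))/n$.

There are $2^k$ sets $T$, and the sets $H_T$ do not depend on the sample. So, with probability at least $1-2^ke^{-n\delta}\ge1-\alpha/2$, the fold $\mathcal D_1$ meets every $H_T$ with $Q(H_T)>\delta$. Assume that this event holds.

Start from $T=\emptyset$. While $Q(H_T)>\delta$, choose $v\in\mathcal D_1\cap H_T$ and $\sigma\in\mathcal L_{C_T,W_T}(v)$ with $\sigma\subseteq S$. The move with $\sigma_+=\sigma\cap K$ and $\sigma_-=\sigma\setminus K$ leads to the state indexed by $T\cup\sigma$.

The set $\sigma$ lies in $W_T\setminus C_T$, which is disjoint from $T\cup C_0$. The process therefore stops after a total length of at most $k$, at a set $T$ with $Q(H_T)\le\delta$. For $W=W_T$, the predictor $h_W$ has weight at least $n^{-23k}/(2N)$.

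**Its risk.** Put $\eta=\mathrm{TV}(Q,\tilde Q)$. Proposition 3.1 applied to $\tilde Q$, together with $\tilde Q(H_T)\le\delta+\eta$, gives
$$R_Q(h_W)\le R_{\tilde Q}(h_W)+\eta\le R_{\tilde Q^K}(h_W)+2\delta+\frac7n+3\eta.$$
The hybrid $\tilde Q^K$ shifts no child of $Y$. By (2) and $K\subseteq W$,
$$R_{\tilde Q^K}(h_W)=R^*_{\tilde Q^K}(W)\le R^*_{\tilde Q^K}(K)=R^*_{\tilde Q}(K)\le R_Q^*(K)+\eta.$$
Substituting these bounds into (1) completes the proof. ∎

### A.4 Proof of Theorem 3.4

If $\lambda\ge1$, the algorithm stops at once and the bound is trivial. Assume $\lambda<1$.

Fix $T\subseteq S\setminus C_0$ and $W=\mathcal V\setminus\mathrm{De}(T)$. The $D_i$ are the increments of a $[0,1]$-valued process $M$. For $i\notin S$, the increment has conditional mean zero, so $\nu_i:=\mathbb E_QD_i^2$ equals the expected increment of $M^2$. The unshifted steps form at most $k+1$ runs. Telescoping over each run gives $\sum_{i\notin S}\nu_i\le k+1$.

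Let $\bar D_i$ be the sample mean of $D_i$, and let $\psi(x)=e^x-1-x\ge0$. For $i\notin S$ we have $\mathbb Ee^{\lambda D_i/2}\le1+\lambda^2\nu_i/4$. By convexity and $\nu_i\le1$,
$$\mathbb E\,\psi(n\lambda\bar D_i/2)\le e^{n\lambda^2\nu_i/4}-1\le\nu_ie^{n\lambda^2/4}.$$
Since $n\lambda^2/2\ge2$, we also have $\psi(n\lambda^2/2)\ge\frac12e^{n\lambda^2/2}$. Markov's inequality gives
$$\Pr(\bar D_i>\lambda)\le2\nu_ie^{-n\lambda^2/4}.$$
For $i\in S$, Hoeffding's inequality gives $\Pr(\mathbb E_QD_i>\bar D_i+\lambda)\le e^{-n\lambda^2/2}$.

Summing over $i$ and $T$, the probability that any of these events occurs is at most $2^k(3k+2)e^{-3k}\alpha\le\alpha$. Suppose that none occurs.

Every node selected in Step 3 has $\bar D_i>\lambda$, so it lies in $S\setminus C_0$. Hence there are at most $k$ removals, and $W\supseteq K^\circ$ throughout. At termination $\bar D_i\le3\lambda$ for all $i$, and so
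$$R_Q(h_W)-R_{Q^{C_0}}(h_W)=\sum_{i\in(S\cap W)\setminus C_0}\mathbb E_QD_i\le4k\lambda.$$
By (2), $R_{Q^{C_0}}(h_W)\le R_{Q^{C_0}}(h_{K^\circ})$. The last quantity equals $R_Q(h_{K^\circ})$, because $S\cap K^\circ\subseteq C_0$. ∎

### A.5 Proof of Theorem 3.5

In this section and the next, labels take the values $\pm1$. Rescaling to $\{0,1\}$ divides regret by four. Unused features are independent uniform signs, placed last in the causal order.

**A common construction.** Let $\ell\ge1$, $m\ge2$ and $J=[\ell]\times[m]$. Take features $Z\in J$ and $X_u\in\{\pm1\}$ for $u\in J$. For $A\subseteq J$, let $Q_{A,\beta}$ have density
$$1+\beta\,y\,x_z1\{z\in A\}$$
with respect to the uniform law. The features are uniformly distributed for every $A$, and the regression function is $\mu_A=\beta x_z1\{z\in A\}$. For $\omega\in[m]^\ell$, put $A_\omega=J\setminus\{(g,\omega_g):g\in[\ell]\}$.

**Lemma A.2.** For each $n$ there is $\beta\in(0,1/4]$ such that every estimator based on $n$ samples from $Q_{A_\omega,\beta}$ satisfies
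$$\max_\omega\ \mathbb E\|\hat h-\mu_{A_\omega}\|^2\gtrsim\min\Big\{\frac1m,\frac{\ell\log m}n\Big\},$$
where the norm is the $L^2$ norm under the uniform law.

*Proof.* The $m$-ary entropy function is below $5/6$ at $1/4$. By the Gilbert–Varshamov bound, there are $M\ge m^{\ell/6}$ words $\omega$ at pairwise Hamming distance at least $\ell/4$. In particular $M\ge2$. For distinct words,
$$\frac{\beta^2}{2m}\le\|\mu_{A_\omega}-\mu_{A_{\omega'}}\|^2\le\frac{2\beta^2}m.$$
Bounding KL by $\chi^2$, the one-sample KL divergence is at most $4/3$ times this squared distance.

By [18, Theorems 2.2 and 2.5], there is a universal $c_1>0$ with the following property. If $M\ge2$ hypotheses have pairwise squared distances at least $\Delta$, and the pairwise KL divergences of the samples are at most $c_1\log M$, then the minimax squared error is $\gtrsim\Delta$. The choice $\beta^2=\frac1{16}\min\{1,c_1\ell m\log m/n\}$ meets the KL condition and proves the lemma. ∎

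**Part (a).** Let $P=Q_{J,\beta}$. Let $G$ have roots $Z$ and $Y$, both pointing to every $X_u$. Replace the $\ell$ mechanisms $X_{(g,\omega_g)}$ by uniform signs. The resulting target is $Q_{A_\omega,\beta}$, and $h_K=\mu_{A_\omega}$. So the regret equals the squared error in Lemma A.2.

Choose
$$\ell=k\wedge\Big\lfloor\frac{d-1}2\Big\rfloor,\qquad m=2\vee\Big\lfloor\frac{d-1}\ell\wedge\sqrt{\frac n\ell}\Big\rfloor.$$
Then $\ell m+1\le d$ and $\ell\ge k/4$. Also $m\log m\le m^2\le4n/\ell$, so the minimum in Lemma A.2 is $\gtrsim\ell\log m/n$. Finally, $m\ge2\vee\lfloor\frac34\sqrt{(d\wedge n)/k}\rfloor$, so $\log m\gtrsim\log(e(d\wedge n)/k)$.

**Part (b).** We may assume $N\ge2$. Take $m=2$ and $\ell=\lfloor\log_2N\rfloor\wedge(\lfloor d/2\rfloor-1)$, and add a feature $X_0\in\{0,1\}$.

Under $P$, let $X_0$ be uniform. Given $X_0=0$, the other variables follow $Q_{J,2\beta}$. Given $X_0=1$, they are uniform. Let $G_\omega$ be the complete DAG with order
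$$Z,\quad Y,\quad (X_u)_{u\in A_\omega},\quad X_0,\quad (X_u)_{u\in J\setminus A_\omega}.$$
There are $2^\ell\le N$ such graphs, and $P$ factorizes over each of them.

In every graph, the shift sets $X_0=1$. The variables before $X_0$ keep their source marginal, which has density $1+\beta yx_z1\{z\in A_\omega\}$. The variables after $X_0$ are independent uniform signs. So the target is $Q_{A_\omega,\beta}$ with $X_0\equiv1$, and again $h_K=\mu_{A_\omega}$. Lemma A.2 gives regret $\gtrsim1\wedge(\ell/n)$, as claimed.

To obtain faithfulness, note that $P$ is strictly positive on a finite space. An arbitrarily small generic perturbation has no conditional independences, so it is faithful to every complete DAG. The targets and benchmarks depend continuously on $P$. For fixed $n$, the expected regret therefore changes by an arbitrarily small amount, uniformly over learners. ∎

### A.6 Proof of Theorem 3.6

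**The source.** Put $m=\lfloor(d-1)/(3k)\rfloor$, and choose $c_0$ so that $m\ge10^9$. Let
$$\pi=\min\Big\{\frac1k,\frac{\log m}{18n}\Big\}.$$
Take the following independent variables:

- a uniform sign $Y$;
- a feature $Z\in\{0,\dots,k\}$ with $\Pr(Z=g)=\pi$ for each $g\ge1$;
- for $g\in[k]$ and $j\in[m]$, latent signs $U_{gj}$ and $\xi_{gj}$, where $U_{gj}$ is uniform and $\Pr(\xi_{gj}=1)=0.9$.

The other features are
$$a_{gj}=U_{gj}\xi_{gj},\qquad b_{gj}=1\{Z=g\}\cdot\mathrm{Ber}\Big(0.5+0.4\,U_{gj}\prod_{l\ne j}a_{gl}\Big),\qquad e_{gj}=Y\xi_{gj}b_{gj},$$
with independent Bernoulli draws. The only nontrivial confounded components are $b_{gj}\leftrightarrow a_{gj}\leftrightarrow e_{gj}$.

**The targets and the benchmark.** For $\omega\in[m]^k$, the target $Q_\omega$ sets $b_{g\omega_g}=1\{Z=g\}$ for every $g$. Let $I$ consist of $Z$ and, for every $g$, the variables $b_{g\omega_g}$, $e_{g\omega_g}$ and $(a_{gl})_{l\ne\omega_g}$.

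The set $I$ d-separates $Y$ from the shift node. Indeed, a path from the shift node is blocked at $b_{g\omega_g}$ or at one of its observed parents, unless it continues through $U_{g\omega_g}$ into $a_{g\omega_g}$. Since $Y\notin\mathrm{De}(a_{g\omega_g})$, such a path must have a collider in $\mathrm{De}(a_{g\omega_g})$. That set is disjoint from $I$, so the path is blocked.

The variables $Y$ and $(\xi_{g\omega_g})_g$ are jointly independent of $Z$ and of the $a$'s and $b$'s in $I$. At most one $e_{g\omega_g}$ is nonzero. Therefore
$$\mathbb E_P[Y\mid X_I]=0.8\sum_ge_{g\omega_g}.$$
Under $Q_\omega$, this predictor has conditional risk $0.36$ given $Z=g\ge1$. Its conditional risk given $Z=0$ is $1$, which no predictor improves on.

**Every predictor is poor on the source.** Put $s_g=\prod_la_{gl}$. This is a uniform sign, and the $a$'s are independent of the $\xi$'s. Given $Z=g$, the success probability of $b_{gj}$ is $0.5+0.4s_g\xi_{gj}$.

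Condition on $Z=g$ and on values of the $a$'s with $s_g=-1$. The pairs $(\xi_{gj},b_{gj})$ are then independent of each other and of $Y$, and
$$\Pr(\xi_{gj}=1,\ b_{gj}=1)=0.09=\Pr(\xi_{gj}=-1,\ b_{gj}=1).$$
So the nonzero $e_{gj}$ are independent uniform signs, and $Y$ is independent of all features. Since $s_g=-1$ has probability $1/2$, every predictor has conditional source risk at least $1/2$ given $Z=g$.

**The target sample does not help.** Fix $g$ and the other coordinates of $\omega$. Consider $n$ training points together with one test point drawn conditionally on $Z=g$, including all latent variables. Let $\mathbb P_j$ be their law when $\omega_g=j$. Let $\mathbb P_0$ be their law when block $g$ is left unshifted.

Under $\mathbb P_0$, the test point follows the source law given $Z=g$ and is independent of the training data. So the expected test loss is at least $1/2$.

Let $\rho_j=d\mathbb P_j/d\mathbb P_0$. It is the product, over the points with $Z=g$, of $1\{b_{gj}=1\}$ divided by its conditional probability. That probability is at least $0.1$. Under $\mathbb P_0$, given all values of $Y,Z,U,\xi$, the $\rho_j$ are independent with mean one. Moreover $\mathbb E_0\rho_j^2\le10(1+9\pi)^n\le10\sqrt m$. Hence
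$$\mathrm{TV}\Big(\frac1m\sum_j\mathbb P_j,\ \mathbb P_0\Big)\le\frac12\Big(\mathrm{Var}_0\Big[\frac1m\sum_j\rho_j\Big]\Big)^{1/2}\le\frac12\Big(\frac{10}{\sqrt m}\Big)^{1/2}\le0.01.$$

The loss is at most $4$. Averaged over uniform $\omega$, the learner's conditional risk given $Z=g$ is therefore at least $0.46$. Summing over $g$, its average regret is at least
$$(0.46-0.36)\,k\pi\gtrsim\min\Big\{1,\frac{k\log(d/k)}n\Big\}.\qquad∎$$
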